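# GLOBAL ROBUST ESTIMATION WITH I.I.D. INPUTS: AN APPROXIMATION SCHEME AND SHARP COMPLEXITY EXPONENTS FOR MONOTONE SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a cost in $[0,1]$ that depends on $T$ i.i.d. real inputs whose common law lies in a $\chi^2$-ball of radius $\eta$. Its worst-case expectation is the value of a non-convex program. We approximate the global optimum to accuracy $\varepsilon$, allowing the radius to be exceeded by a factor $1+\delta$, when the cost is monotone, or is coordinatewise convex or concave on a compact domain. For $0<\delta\le1$, the method simulates one list of $(2(1+\eta)T/\varepsilon)^{O(1/\sqrt\delta)}$ distortions of the benchmark distribution. The list depends on neither the cost nor the benchmark. For monotone costs, an atomless benchmark, and fixed $\eta$ and $\varepsilon\le1/4$, we determine the logarithm of the optimal number of simulation runs up to a constant factor, for all small $\delta\ge0$ and large $T$. The number of runs is $T^{\Theta(1/\sqrt\delta)}$ for fixed small $\delta>0$, and $\exp(\Theta(T^{1/4}))$ for $\delta=0$. The lower bounds hold for all adaptive algorithms.

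## 1 INTRODUCTION

A simulation model typically draws many variates from one input distribution, and that distribution is known only approximately. One way to measure the resulting error is to compute the extreme values of the performance measure over a neighborhood of a benchmark $P_0$. For a cost function $h$, this leads to

$$
\begin{array}{lll}
V(\eta)= & \max & E[h(X_1,\ldots,X_T)]\\
&\text{subject to}& X_1,\ldots,X_T\sim P,\ \text{i.i.d.}\\
&&\chi^2(P,P_0):=E_0(dP/dP_0-1)^2\le\eta .
\end{array}\tag{1}
$$

When the neighborhood is placed on the joint law of the inputs, the objective is linear and convex duality applies (Glasserman and Xu 2014; Hu and Hong 2015). Under the i.i.d. requirement, the objective is a polynomial of degree $T$ in $P$.

Lam and Ghosh (2013) studied (1) for $T=2$, as a first step toward systems such as queueing networks. They gave an ascent method with a local guarantee and suggested restarts as a heuristic for the global optimum. Lam (2016) derived small-radius expansions for the Kullback–Leibler version. Ghosh and Lam (2019) developed a stochastic Frank–Wolfe method for general $T$, which drives a stationarity gap to zero. A stationary point, however, can understate the worst case. For Wasserstein balls, Kharitenko et al. (2025) obtained a hierarchy of convex upper bounds that converges when the cost is concave.

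Some assumption on $h$ is needed, by a standard hidden-set argument. Cut an atomless $P_0$ into $N$ equally likely cells and hide $\lceil N/(1+\eta)\rceil$ of them at random. Let $h$ indicate that the inputs fall in $T$ distinct hidden cells. As $N\to\infty$ we have $V(\eta)\to1$, while a given run returns 1 with probability at most $(1+\eta)^{-T}+o(1)$.

The systems that motivate (1) have more structure. Waiting times increase with service times, profits increase with demands, and holding and backlog costs are convex in demands. These properties do not make (1) a convex program. We show that they nevertheless allow it to be approximated globally.

Throughout, $P_0$ is a distribution on an interval $I\subset\mathbb R$, $h:I^T\to[0,1]$ is Borel, and $\eta>0$. We call $h$ *monotone* if it is nondecreasing in every coordinate or nonincreasing in every coordinate. We call it *convex* (*concave*) if $I$ is compact and $h$ is convex (concave) in each coordinate separately. Replacing $h$ by $1-h$ covers the minimization version of (1).

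A *run* is one evaluation of $h$ at a point chosen by the algorithm, which knows $P_0$. An *$(\varepsilon,\delta)$-solution* is an output $\hat V$ such that, with probability at least $2/3$,

$$V(\eta)-\varepsilon\le\hat V\le V((1+\delta)\eta)+\varepsilon.\tag{2}$$

We call $\delta$ the *slack*. It is a natural tolerance, since $\eta$ usually comes from an approximate statistical calibration. There are two main results.

1. For monotone, convex and concave costs and $0<\delta\le1$, an $(\varepsilon,\delta)$-solution can be found with $(2(1+\eta)T/\varepsilon)^{C/\sqrt\delta}$ runs, where $C$ is absolute (Theorem 1). For fixed slack this is polynomial in the horizon and in $1/\varepsilon$.

2. Let $n^*$ be the least number of runs with which one algorithm finds an $(\varepsilon,\delta)$-solution for every monotone cost. For atomless $P_0$ and fixed $\eta$ and $\varepsilon\le1/4$,
$$\log n^*\asymp\frac{\log(2+\delta\sqrt T)}{\sqrt{\delta+T^{-1/2}}}\tag{3}$$
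for large $T$, uniformly over $0\le\delta\le\delta_0$, where $\delta_0>0$ is absolute (Theorems 2 and 3). Thus the exponent $1/\sqrt\delta$ has the optimal order, and without slack $n^*=\exp(\Theta(T^{1/4}))$.

The method replaces the ball by distributions that dominate it in a stochastic order. The closest earlier use of this idea that we know is the model aggregation of Mao, Wang, and Wu (2023), who replace an uncertainty set by its least upper bound. For a $\chi^2$-ball around an atomless benchmark, the least upper bound in the usual stochastic order turns a small tail probability $u$ into $u+\sqrt{\eta u(1-u)}$. It therefore lies at infinite $\chi^2$-distance from $P_0$. We use many dominating distributions, all close to the ball.

Polynomial-size nets of monotone weight vectors, built from geometrically spaced breakpoints, appear in Chakrabarty and Swamy (2019), and our counting has the same origin. We also use the classical entropy bounds of Birman and Solomjak (1967) and Bronshtein (1976).

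Section 2 gives the algorithm and Section 3 proves the main results. Section 4 treats typical radii, several input models and other divergences. Section 5 gives examples. Complexity is measured in runs. The constants are large, and we make no claim about numerical performance. The letters $c,C$ denote positive absolute constants, and $c_\eta,C_\eta$ may depend on $\eta$.

## 2 THE ALGORITHM

Let $Q$ be the quantile function of $P_0$. A density $\ell$ on $(0,1)$, with distribution function $\Phi$, defines an input model: draw $U\sim\ell$ and set $X=Q(U)$. Write $Z(\ell)$ or $Z(\Phi)$ for the resulting expected cost.

By Jensen's inequality, the $\chi^2$-distance of this model from $P_0$ is at most $\|\ell-1\|_2^2$. Every feasible $P$ arises, with equality, from $\ell=(dP/dP_0)\circ Q$. Hence $V(\eta)$ is the supremum of $Z$ over

$$\mathcal B(\eta)=\Big\{\ell\ge0:\ \int\ell=1,\ \|\ell-1\|_2^2\le\eta\Big\}.$$

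Changing one input at a time gives

$$|Z(\ell)-Z(\tilde\ell)|\le T\|\ell-\tilde\ell\|_1.\tag{4}$$

We use two entropy bounds, valid for every $r>0$ (van der Vaart and Wellner 1996, Theorem 2.7.5 and Corollary 2.7.10).

* **(E1)** The monotone functions $[0,1]\to[0,1]$ can be covered by at most $e^{C/r}$ brackets $\{g:g^-\le g\le g^+\}$ with $\|g^+-g^-\|_2\le r$.
* **(E2)** The concave 1-Lipschitz functions $[0,1]\to[0,1]$ can be partitioned into at most $e^{C/\sqrt r}$ classes of diameter at most $r$ in the supremum norm.

Apply (E1) to a function and (E2) to its primitive. For each integer $k\ge1$ this gives a *table of order $k$*, with at most $e^{Ck}$ entries $(g^-,g^+,G)$. Each entry has $0\le g^-\le g^+\le1$ and $\|g^+-g^-\|_2\le1/k$. Every nonincreasing $g:[0,1]\to[0,1]$ *matches* some entry, in the sense that

$$g^-\le g\le g^+,\qquad\sup_s\Big|\int_0^sg-G(s)\Big|\le k^{-2}.$$

Given $\varepsilon,\delta\in(0,1]$, let $\tau=\varepsilon/(12T)$. Let $M=2^J$ be the least power of two with $M\ge49(1+\eta)/\tau^2$, and put

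$$K=5(J+1),\qquad\sigma=\sqrt{\eta/K},\qquad m=\lceil13/\sqrt\delta\,\rceil.$$

Divide $(0,1)$ into $M$ equal cells. Call $\ell\in\mathcal B(\eta)$ *regular* if it is constant on each cell and the cells can be grouped into at most five intervals, called *segments*, on each of which $f=\ell-1$ is monotone and does not change sign. The list is built in three stages.

**1. Signatures.** Let $\ell$ be regular. The *anchor* of a segment is an end at which $|f|$ is largest. Moving away from the anchor, cut the segment into *blocks* of nominal lengths $1/M,1/M,2/M,4/M,\ldots$, where the last block may be cut short. There are at most $K$ blocks in all.

For a block $B$ of nominal length $\lambda_B$, let $n_B$ be the least positive integer such that

$$|f|\le y_B:=n_B\sigma/\sqrt{\lambda_B}\quad\text{on }B.$$

For $s\in[0,1]$, let $g_B(s)$ be the value of $|f|/y_B$ at distance $s\lambda_B$ into the block, and zero beyond the end of the segment. This function is nonincreasing. The *signature* of $\ell$ consists of

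* the segments, their signs and their anchors;
* the value of $\Phi(u)-u$ at each anchor, rounded to the nearest multiple of $\sigma/(m^2\sqrt M)$;
* the integers $n_B$;
* for each block, an entry of the table of order $mn_B$ that $g_B$ matches.

**2. Tubes.** Undoing the scaling in the brackets gives bounded functions $a\le\ell\le b$ that depend only on the signature. Replace $a$ by $\max\{a,0\}$. Each block contributes at most $y_B^2\lambda_B/(mn_B)^2=\sigma^2/m^2$ to $\int(b-a)^2$, so

$$\|b-a\|_2^2\le\eta/m^2.\tag{5}$$

On a segment, $\Phi$ is determined by its value at the anchor and the primitives of the $g_B$. Substituting the rounded value and the tabulated functions $G$ gives an approximation $\Psi$, which also depends only on the signature. The rounding contributes an error of at most $\sigma/(m^2\sqrt M)$, and each block $B'$ contributes at most $\sigma\sqrt{\lambda_{B'}}/m^2$. Summing the geometric series from the anchor gives

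$$|\Phi-\Psi|\le w_B:=6\sigma\sqrt{\lambda_B}/m^2\quad\text{on }B.\tag{6}$$

The *tube* of the signature is the set of all densities that lie between $a$ and $b$ almost everywhere and whose distribution functions satisfy (6) on every block.

**3. Candidates.** Let $R_a(u)=\int_0^ua$ and $R_b(u)=\int_0^ub$. The density constraints of a tube say that $\Phi-R_a$ and $R_b-\Phi$ are nondecreasing. These constraints, the bounds (6), and the conditions $\Phi(0)=0$, $\Phi(1)=1$ are all preserved by pointwise suprema and infima. So the tube has a least distribution function $\Phi_{\rm lo}$ and a greatest one $\Phi_{\rm hi}$. It also contains

$$\Phi_{R,\theta}=\operatorname{median}\{\Phi_{\rm lo},\,R+\theta,\,\Phi_{\rm hi}\},\qquad R\in\{R_a,R_b\},\ \theta\in\mathbb R.\tag{7}$$

The list $\mathcal L$ consists of the distributions (7), over all signatures of regular densities, both choices of $R$, and all $\theta\in\tau\mathbb Z$ with $|\theta|\le2+\sqrt\eta$.

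**ALGORITHM 1: GLOBAL ROBUST ESTIMATION**

Given: $Q$, $T$, $\eta$, $\varepsilon$, $\delta$, and an oracle for $h$.

1. Form $\mathcal L$.
2. Estimate $Z$ at each member of $\mathcal L$ by the mean of $\lceil8\varepsilon^{-2}\log(6|\mathcal L|)\rceil$ independent runs.
3. Return the largest estimate $\hat V$ and the corresponding input model $\hat P$.

Step 1 uses neither $h$ nor $P_0$. One also need not decide which signatures actually occur. It suffices to enumerate all formal signatures with $\sum n_B\le3K$, and then discard empty tubes and candidates outside $\mathcal B((1+\delta)\eta)$. The count below covers this larger enumeration.

The exponent $1/\sqrt\delta$ has a simple source. Within a tube, the change in $\chi^2$-distance has a quadratic term, controlled by (5), and a linear term, controlled by (6) through the monotonicity of $f$. Both are $O(\eta/m^2)$, while a typical block needs only $O(m)$ bits.

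## 3 THEORETICAL PROPERTIES

We first prove the guarantee for Algorithm 1. We then treat very small slack for monotone costs, and finally prove the matching lower bound.

### 3.1 Global Guarantee

**Theorem 1** Let $\varepsilon,\delta\in(0,1]$. Then $\mathcal L\subset\mathcal B((1+\delta)\eta)$ and

$$|\mathcal L|\le\big(2(1+\eta)T/\varepsilon\big)^{C/\sqrt\delta}.\tag{8}$$

For every $P_0$ and every monotone, convex or concave $h:I^T\to[0,1]$,

$$\max_{\ell\in\mathcal L}Z(\ell)\ge V(\eta)-\varepsilon/2.\tag{9}$$

For these costs, with probability at least $2/3$, Algorithm 1 satisfies (2) and the expected cost under $\hat P$ is at least $V(\eta)-\varepsilon$. Its number of runs obeys a bound of the form (8).

*Proof.* We prove feasibility and (8) first. We then move from an optimal solution to a regular density, and from there to a candidate.

*Feasibility.* Let $\ell$ be regular and let $s_B=\sup_B|f|$. For the first block of a segment, $\lambda_Bs_B^2=\int_Bf^2$. Any later block is preceded by a full block of length at least $\lambda_B/2$ on which $|f|\ge s_B$. Hence $\sum_B\lambda_Bs_B^2\le3\eta$, and Cauchy–Schwarz gives

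$$\sum_Bn_B\le K+\sqrt{3K\eta}/\sigma\le3K.\tag{10}$$

Let $\tilde\ell$ lie in the tube of $\ell$, and put $e=\tilde\ell-\ell$. By (6), the integral of $e$ over any subinterval of $B$ is at most $4w_B$ in absolute value. On $B$, the function $f$ has one sign and the sets $\{|f|>y\}$ are intervals. Therefore

$$\Big|\int_Bfe\Big|=\Big|\int_0^{y_B}\!\int_{B\cap\{|f|>y\}}e(u)\,du\,dy\Big|\le4y_Bw_B=\frac{24n_B\sigma^2}{m^2}.$$

With (5) and (10), this yields

$$\|\tilde\ell-1\|_2^2=\|f\|_2^2+2\int fe+\|e\|_2^2\le\Big(1+\frac{145}{m^2}\Big)\eta\le(1+\delta)\eta.$$

So every tube lies in $\mathcal B((1+\delta)\eta)$.

*Size of the list.* There are at most $CM^4$ choices of segments, signs and anchors. Since $|\Phi(u)-u|\le\sqrt\eta$, each rounded anchor value has at most $2m^2\sqrt{KM}+3$ possibilities. By (10), there are at most $2^{3K}$ sequences $(n_B)$, and for each of them at most $e^{CKm}$ choices of table entries. Each tube supplies at most $CM$ candidates. Thus $\log|\mathcal L|\le CJm$, which is (8).

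*Shape of a near-optimal density.* Put $\kappa=\varepsilon/(6\eta)$. The set $\mathcal B(\eta)$ is weakly compact in $L^2$. The function $Z$ is weakly continuous on it, because weak convergence of a bounded sequence implies weak convergence of its $T$-fold tensor powers. Hence $Z(\ell)-\kappa\|\ell-1\|_2^2$ has a maximizer $\ell^*$ on $\mathcal B(\eta)$, and

$$Z(\ell^*)\ge V(\eta)-\varepsilon/6.$$

The gradient of $Z$ at $\ell^*$ is $H\circ Q$, where

$$H(x)=\sum_{i=1}^TE_{\ell^*}[h(X_1,\ldots,X_{i-1},x,X_{i+1},\ldots,X_T)]$$

is the symmetrization used by Lam and Ghosh (2013) and Lam (2016). Thus $\ell^*$ maximizes the linear functional $\langle H\circ Q-2\kappa\ell^*,\cdot\rangle$ on $\mathcal B(\eta)$. The density $1$ is strictly feasible, so there is a Lagrange multiplier $\mu\ge0$ with

$$\langle H\circ Q-2(\kappa+\mu)\ell^*,\ \ell-\ell^*\rangle\le0\quad\text{for every density }\ell\in L^2.$$

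This says that $\ell^*$ is the $L^2$-projection of $H\circ Q/(2(\kappa+\mu))$ onto the set of densities. So, for some constant $\beta$,

$$\ell^*=\Big(\frac{H\circ Q}{2(\kappa+\mu)}-\beta\Big)^+.$$

The function $H$ inherits monotonicity, convexity or concavity from $h$, and $Q$ is nondecreasing. Hence $\ell^*$ is monotone on each side of some point $u^*\in[0,1]$.

*Passage to a regular density.* Let $\ell$ be the cellwise average of $\ell^*$. Then $\ell\in\mathcal B(\eta)$, and its values $\ell_i$ satisfy $|\ell_i-1|\le\sqrt{\eta M}$. Single out a cell whose closure contains $u^*$. On the group of cells on either side of it, $\ell$ is monotone. Splitting each group where $\ell$ crosses 1 shows that $\ell$ is regular.

If cell $i$ is interior to a group, the oscillation of $\ell^*$ on it is at most $|\ell_{i+1}-\ell_{i-1}|$. These numbers sum to at most $4\sqrt{\eta M}$ in each group. There are at most five other cells, and each contributes at most $\sqrt{\eta/M}$ to $\|\ell-\ell^*\|_1$ by Cauchy–Schwarz. So $\|\ell-\ell^*\|_1\le13\sqrt{\eta/M}\le2\tau$, and (4) gives

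$$Z(\ell)\ge V(\eta)-\varepsilon/3.\tag{11}$$

*Dominance.* Work in the tube of $\ell$, and let $\Phi$ be the distribution function of $\ell$. By (5), both choices of $R$ satisfy $0\le R\le1+\sqrt\eta$. Thus $\Phi_{R,\theta}=\Phi_{\rm lo}$ for $\theta\le-1-\sqrt\eta$, and $\Phi_{R,\theta}=\Phi_{\rm hi}$ for $\theta\ge1$. In particular both extremes are in $\mathcal L$.

If $h$ is nondecreasing then $Z(\Phi_{\rm lo})\ge Z(\Phi)$. If $h$ is nonincreasing then $Z(\Phi_{\rm hi})\ge Z(\Phi)$. This proves (9) for monotone costs.

For the other two cases, write

$$\Phi_{R,\theta}=R+\min\{\Phi_{\rm hi}-R,\theta\}+\max\{\Phi_{\rm lo}-R,\theta\}-\theta.$$

The functions $\Phi_{\rm hi}-R$ and $\Phi_{\rm lo}-R$ are monotone. So $\Phi_{R,\theta}-\Phi_{R,\theta'}$ is a constant plus two monotone functions, each of variation at most $|\theta-\theta'|$. The corresponding densities therefore satisfy

$$\|\ell_{R,\theta}-\ell_{R,\theta'}\|_1\le2|\theta-\theta'|.\tag{12}$$

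Since $Q$ is now bounded, the mean of $X=Q(U)$ under $\Phi_{R,\theta}$ is continuous in $\theta$. The mean under $\Phi$ lies between the means under $\Phi_{\rm hi}$ and $\Phi_{\rm lo}$. Hence, for either $R$, some $\theta\in[-1-\sqrt\eta,1]$ gives $X$ the same mean as $\Phi$ does.

If $h$ is convex, take $R=R_a$ and this $\theta$. The function $R_a+\theta-\Phi$ is nonincreasing, and $\Phi_{\rm lo}\le\Phi\le\Phi_{\rm hi}$. So $\Phi_{R,\theta}-\Phi$ is first nonnegative and then nonpositive. The distribution functions of $X$ are obtained by composing with that of $P_0$, so their difference has the same sign pattern.

By the cut criterion of Karlin and Novikoff (1963), equal means and this sign pattern imply that every bounded convex function of $X$ has at least as large an expectation under $\Phi_{R,\theta}$ as under $\Phi$. Changing the law of one input at a time gives $Z(\Phi_{R,\theta})\ge Z(\Phi)$.

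If $h$ is concave, take $R=R_b$. The sign pattern is reversed, and again $Z(\Phi_{R,\theta})\ge Z(\Phi)$. In both cases, rounding $\theta$ to $\tau\mathbb Z$ loses at most $2\tau T=\varepsilon/6$, by (4) and (12). With (11), this proves (9).

*Estimation.* By Hoeffding's inequality, all estimates in Step 2 are within $\varepsilon/4$ of their means with probability at least $2/3$. The remaining claims follow. □

To obtain an input model inside the original ball, run the algorithm with radius $\eta/(1+\delta)$. The guarantee is then relative to the optimum at that radius.

### 3.2 Small or Zero Slack

The bound (8) diverges as $\delta\to0$. However, $T$ inputs cannot detect a distortion of Hellinger size much below $T^{-1/2}$. For monotone costs this effect can take the place of slack.

**Theorem 2** Let $\varepsilon\in(0,1]$ and $\delta\in[0,1]$. There is a list $\mathcal L'\subset\mathcal B((1+\delta)\eta)$ that satisfies (9) for every $P_0$ and every monotone $h:I^T\to[0,1]$, and has

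$$\log|\mathcal L'|\le C_\eta\frac{\log(2+\delta\sqrt T/\varepsilon)}{\sqrt{\delta+\varepsilon/\sqrt T}}.\tag{13}$$

With this list, Algorithm 1 returns an $(\varepsilon,\delta)$-solution for every such cost.

*Proof.* Put

$$\rho=1+\eta,\qquad t=\frac{\varepsilon}{32\sqrt T},\qquad d=\frac{\delta\eta}{3\rho}.$$

If $\delta\ge\sqrt t$, then (13) follows from (8), so assume $\delta<\sqrt t$. We treat nonincreasing $h$. Adding the reflections of the candidates under $u\mapsto1-u$ handles nondecreasing $h$.

Let $\mathcal C$ be the set of concave distribution functions with density in $\mathcal B(\eta)$. The decreasing rearrangement of a density preserves its $L^2$-norm and raises its distribution function. Hence $V(\eta)=\sup_{\mathcal C}Z$.

Write $\bar v=\min\{v,1-v\}$. We will find a subset of $\mathcal C$, of the size allowed by (13), that contains for every $\Phi\in\mathcal C$ a member $\Gamma$ with

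$$|\Phi-\Gamma|\le d\,\bar\Gamma+t\,\bar\Gamma^{2/3}+t^2.\tag{14}$$

*Covering.* Let $\Phi\in\mathcal C$ have nonincreasing density $\ell$. Since $1-\Phi(u)=\int_u^1\ell$ and $\ell(u)\Phi(u)\le\int\ell^2\le\rho$,

$$1-\Phi(u)\le\ell(u)\le\rho/\Phi(u).\tag{15}$$

Let $j^*$ be the least integer with $2^{-j^*}\le t^2$. Cut $[0,1]$ wherever $\bar\Phi=2^{-j}$ for some $1\le j\le j^*$. Between the outermost cuts, also cut where $\ell$ crosses a power of two.

This leaves two end pieces, on which $\bar\Phi\le t^2$, and some inner pieces. Each inner piece has a *level* $j\ge1$, meaning that $2^{-j-1}\le\bar\Phi\le2^{-j}$ on it, and $\ell$ varies by at most a factor of two in its interior. By (15), at most $C_\eta j$ pieces have level at most $j$.

Take a uniform grid with $\lceil9\rho/t^4\rceil$ cells. By Cauchy–Schwarz, every member of $\mathcal C$ increases by at most $t^2/3$ on a cell. Remove the cells that contain cuts. Each remaining interval lies in one piece, and each piece contains at most one such interval. Record the following data.

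1. The removed cells, and the values of $\Phi$ at their endpoints, rounded down to multiples of $t^2/3$.
2. For each remaining interval, its level or the end piece that contains it.
3. For each remaining interval $[x,y]$ of level $j$, the class in (E2), with $r=r_j:=(d+t2^{j/3})/2$, of the function
$$s\mapsto2^j\big(\Phi(x+s(y-x))-\Phi(x)\big).$$

The last function is concave, increases by at most $1/2$, and has slopes within a factor of two of each other. It is therefore 1-Lipschitz, and (E2) applies.

Suppose $\Phi$ and $\Gamma$ have the same record. On removed cells and on intervals in end pieces, they differ by at most $t^2$. On an interval of level $j$, they differ by at most $t^2/3+2^{-j}r_j$, while $\bar\Gamma\ge2^{-j-1}$. This gives (14).

The first two items take $C_\eta\log^2(1/t)$ bits. This is within the bound (13), whose right side is at least of order $t^{-1/4}$ when $\delta<\sqrt t$. Given those items, the number of bits for the third is at most

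$$C_\eta\sum_{j\ge1}(d+t2^{j/3})^{-1/2}\le C_\eta(d+t)^{-1/2}\log(2+d/t),$$

which is also within (13). Choose one $\Gamma\in\mathcal C$ for each record that occurs.

*Feasibility.* Let $p(v)=v+d\bar v$, and let the candidates be the functions $p\circ\Gamma$. Since $p$ is a distribution function with density at most $1+d$, the squared $L^2$-norm of a candidate's density is at most $(1+d)^2\rho\le\rho+\delta\eta$. So the candidates lie in $\mathcal B((1+\delta)\eta)$.

*Dominance.* Define

$$q(v)=\min\{1,\ v+2t\bar v^{2/3}+t^2\}.$$

This function is concave and attains its maximum at $v=1$. It is thus a distribution function on $[0,1]$, with an atom of mass $t^2$ at zero. To accommodate the atom, set the cost to 1 whenever some $U_i=0$. This keeps the cost nonincreasing and does not affect $Z$ on densities. Since $\overline{p(v)}\ge\bar v/2$, (14) implies $\Phi\le q\circ p\circ\Gamma$, and hence

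$$Z(\Phi)\le Z(q\circ p\circ\Gamma).$$

Let $v^*$ be the first point where $q=1$. Then $1-v^*\le2t(1-v^*)^{2/3}+t^2$, so $1-v^*\le\max\{64t^3,2t^2\}=2t^2$. The squared derivative of $\bar v^{2/3}$ has integral less than 3. Using $|\sqrt{1+y}-1|\le|y|$, the squared Hellinger distance between $q$ and the uniform law satisfies

$$\int(\sqrt{dq}-\sqrt{dv})^2\le t^2+12t^2+2t^2.$$

This quantity is subadditive over products, and its square root bounds the total variation distance. So the two $T$-fold product laws are within $4t\sqrt T=\varepsilon/8$ in total variation.

The quantile function of $p\circ\Gamma$ maps the uniform law to $p\circ\Gamma$, and maps $q$ to $q\circ p\circ\Gamma$. Therefore $Z(\Phi)\le Z(p\circ\Gamma)+\varepsilon/8$, which proves (9). The estimation step is unchanged. □

### 3.3 Lower Bound and Optimality

Let $\delta_0=1/20480$. The next result allows randomized algorithms that choose every evaluation point adaptively.

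**Theorem 3** Let $P_0$ be atomless, $\varepsilon\le1/4$, $0\le\delta\le\delta_0$ and $T\ge T_0(\eta)$. Suppose an algorithm makes at most $n$ runs and returns an $(\varepsilon,\delta)$-solution for every nonincreasing $h:I^T\to\{0,1\}$. Then

$$\log n\ge c_\eta\frac{\log(2+\delta\sqrt T)}{\sqrt{\delta+T^{-1/2}}}.$$

If moreover $\delta>0$ and $T\ge C_\eta/\delta^4$, then $n\ge T^{c/\sqrt\delta}$ with $c$ absolute.

*Proof.* Applying the distribution function of $P_0$ to each input, we may assume that $P_0$ is uniform on $(0,1)$. Represent a density by $D(u)=\Phi(u)-u$. Its $\chi^2$-distance from $P_0$ is $\mathcal E(D)=\int(D')^2$. We construct many feasible laws such that any law in the larger ball dominates only a tiny fraction of them.

Let $\gamma>0$ satisfy $16\delta\le\gamma\le1/1280$, and put $w=\sqrt{1280\gamma}\le1$. Let $N$ be an integer such that $\Lambda=Nw$ satisfies

$$\Lambda\ge15(1+\eta),\qquad\gamma^2\eta T\ge2^{15}\Lambda e^\Lambda.\tag{16}$$

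We show that $n\ge2^{3N/8}/6$, and choose $\gamma$ and $N$ at the end.

*A base profile.* Put $u_k=e^{-kw}/2$ for $0\le k\le N+1$. Let $D_0$ be piecewise linear with these knots, with $D_0(0)=D_0(1)=0$ and $D_0(u_k)=A\sqrt{u_k}$. Choose $A>0$ so that $\mathcal E_0:=\mathcal E(D_0)$ equals $\eta/(1+\gamma/16)$.

Let $\nu_k$ be $D_0(u_k)$ times the decrease in the slope of $D_0$ at $u_k$. For every absolutely continuous $D$ vanishing at 0 and 1, summation by parts gives

$$\int D_0'D'=\sum_{k=0}^{N+1}\nu_k\frac{D(u_k)}{D_0(u_k)}.\tag{17}$$

The slope of $D_0$ on $(u_{k+1},u_k)$ is $A/(\sqrt{u_k}+\sqrt{u_{k+1}})$. Hence

$$\nu_1=\cdots=\nu_N=\nu:=A^2\tanh(w/4),\qquad0<\nu_0\le2A^2,\qquad0<\nu_{N+1}\le A^2.$$

Now $\mathcal E_0=\sum\nu_k$ and $w/5\le\tanh(w/4)\le w/4$. The first condition in (16) then gives

$$N\nu\le\mathcal E_0\le2N\nu,\qquad\eta/\Lambda\le A^2\le5\eta/\Lambda\le1/3.\tag{18}$$

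*Feasible perturbations.* Call $s\in\{-1,1\}^N$ *admissible* if $\sum s_k\le0$. There are at least $2^{N-1}$ admissible vectors. Put $s_0=s_{N+1}=0$, and let $D_s$ be the piecewise linear function that vanishes at 0 and 1 and has

$$D_s(u_k)=(1+\gamma s_k)D_0(u_k).$$

The interval $(u_{k+1},u_k)$ has length at least $wu_k/2$, and $D_s-D_0$ changes across it by at most $2\gamma A\sqrt{u_k}$. Therefore

$$\mathcal E(D_s-D_0)\le\frac{8(N+1)\gamma^2A^2}{w}\le\frac{80\gamma^2}{w^2}N\nu\le\frac{\gamma\mathcal E_0}{16}.$$

By (17), $\int D_0'(D_s-D_0)'=\gamma\nu\sum s_k\le0$. Hence $\mathcal E(D_s)\le\eta$.

On $(u_{k+1},u_k)$ we have $D_s'\ge(1/2-4\gamma/w)A/\sqrt{u_k}\ge0$. The slope is also positive on $(0,u_{N+1})$, and it equals $-\sqrt2A>-1$ on $(1/2,1)$. So $1+D_s'$ is a density in $\mathcal B(\eta)$.

*The costs.* For $x\in(0,1)^T$, let $\hat D_x(u)=T^{-1}\#\{i:x_i\le u\}-u$. Call $x$ *typical* for $D$ if $\sup|\hat D_x-D|\le2/\sqrt T$.

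The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) bounds the probability of a uniform deviation above $z/\sqrt T$ by $2e^{-2z^2}$. So an i.i.d. sample is typical for its own law with probability at least $0.99$. By (16), (18) and $u_{N+1}\ge e^{-\Lambda-1}/2$,

$$2/\sqrt T\le\gamma D_0(u_k)/32\quad\text{for all }k.\tag{19}$$

For admissible $s$, define

$$\mathcal U_s=\big\{x:\hat D_x(u_k)\ge D_s(u_k)-\gamma D_0(u_k)/32\ \text{ for }0\le k\le N+1\big\}.$$

Its indicator is nonincreasing in $x$. Let $\pi(x)$ be the fraction of admissible $s$ with $x\in\mathcal U_s$, and let $\pi_0=2^{1-3N/8}$. The costs

$$h_0=\mathbf 1\{\pi>\pi_0\},\qquad h_s=\max\{h_0,\mathbf 1_{\mathcal U_s}\}$$

are then nonincreasing. By (19), every point typical for $D_s$ lies in $\mathcal U_s$. So $V(\eta)\ge0.99$ for each cost $h_s$.

*The value for $h_0$.* Let $D$ represent a law with $\mathcal E(D)\le(1+\delta)\eta$, and let $x$ be typical for $D$. We claim that $\pi(x)\le\pi_0$.

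We may assume $\pi(x)>0$. Whenever $x\in\mathcal U_s$, (19) gives

$$D(u_k)\ge(1+\gamma s_k-\gamma/16)D_0(u_k)\quad\text{for all }k.$$

Let $\mathcal K$ be the set of indices $k$ such that $s_k=1$ for at least one admissible $s$ with $x\in\mathcal U_s$. By (17) and Cauchy–Schwarz,

$$\Big(1-\frac\gamma{16}\Big)\mathcal E_0+\gamma\nu(2|\mathcal K|-N)\le\int D_0'D'\le\sqrt{\mathcal E_0(1+\delta)\eta}\le\Big(1+\frac\gamma{16}\Big)\mathcal E_0.$$

Since $\mathcal E_0\le2N\nu$, we get $|\mathcal K|\le5N/8$. Every $s$ with $x\in\mathcal U_s$ has all its positive entries in $\mathcal K$. Hence $\pi(x)\le2^{5N/8}/2^{N-1}=\pi_0$, as claimed. It follows that $V((1+\delta)\eta)\le0.01$ for the cost $h_0$.

*Indistinguishability.* With probability at least $2/3$, the output must be at most $0.26$ on $h_0$. With the same probability it must be at least $0.74$ on $h_s$. Run the algorithm on both costs with the same random seed. The executions agree until a point with $h_s\ne h_0$ is evaluated. So, for each $s$, the execution on $h_0$ evaluates such a point with probability at least $1/3$.

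For any fixed $x$, the fraction of admissible $s$ with $h_s(x)\ne h_0(x)$ is at most $\pi_0$. Averaging over $s$ gives $n\pi_0\ge1/3$, that is, $n\ge2^{3N/8}/6$.

*Choice of parameters.* There is a constant $S_\eta\ge3$ with the following property. Whenever $S:=\gamma^2T\ge S_\eta$, the integer $N=\lfloor(\log S)/(2w)\rfloor$ satisfies (16) and is at least $(\log S)/(4w)$. Since $N\ge15$, we obtain

$$\log n\ge c\gamma^{-1/2}\log(\gamma^2T).$$

Take $\gamma=\max\{16\delta,\sqrt{S_\eta/T}\}$, which is allowed once $T\ge1280^2S_\eta$. Then $\gamma\le C_\eta(\delta+T^{-1/2})$ and $\gamma^2T\ge2+\delta\sqrt T$, which proves the first assertion. If $T\ge S_\eta/\delta^4$, then $\gamma=16\delta$ and $\gamma^2T\ge\sqrt T$, which proves the second. □

Theorems 2 and 3 together give (3). We do not claim a matching lower bound for convex or concave costs alone.

## 4 EXTENSIONS

The superpolynomial bound at $\delta=0$ uses a cost tailored to the radius. For any given cost in our classes, polynomially many runs in $T$ suffice at most radii.

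**Proposition 1** Let $h:I^T\to[0,1]$ be monotone, convex or concave. Let $\eta_0>0$ and $\alpha,\varepsilon\in(0,1]$, and set $\delta=\alpha\varepsilon/2$. For all $z\in[0,1]$ outside a set of measure at most $\alpha$, Algorithm 1 at radius $\eta=2^z\eta_0$ satisfies $|\hat V-V(\eta)|\le2\varepsilon$ with probability at least $2/3$.

*Proof.* The function $W(z)=V(2^z\eta_0)$ is nondecreasing with values in $[0,1]$. With $\Delta=\log_2(1+\delta)\le2\delta$, we have $\int_0^1(W(z+\Delta)-W(z))\,dz\le\Delta$. The integrand therefore exceeds $\varepsilon$ on a set of measure at most $\alpha$. Now apply (2). □

The next result allows several uncertain input models, such as arrivals and services.

**Proposition 2** Suppose a cost in $[0,1]$ depends on $k$ independent sequences of i.i.d. real inputs, each with its own length, benchmark and radius. Suppose each sequence is assigned one of the shapes nondecreasing, nonincreasing, convex or concave, and the cost has that shape in the sequence for all values of the other inputs. Then the product of the $k$ lists from Theorem 1 contains a member whose expected cost is at least the joint worst-case value minus $k\varepsilon/2$.

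*Proof.* Start from any feasible $k$-tuple of laws. Integrating out all sequences but one preserves the shape of the cost in the remaining sequence. By (9), its law can be replaced by a member of its list at a loss of at most $\varepsilon/2$. Do this for each sequence in turn. □

For fixed $k$ and $\delta$, the product list has polynomial size.

Finally, for monotone costs a polynomial list exists for other divergences, with a larger exponent. Let $\phi:[0,\infty)\to[0,\infty)$ be continuous and convex, with $\phi(1)=0$ and $\phi(x)/x\to\infty$ as $x\to\infty$. The Kullback–Leibler divergence corresponds to $\phi(x)=x\log x-x+1$.

**Proposition 3** Replace the constraint in (1) by $E_0\phi(dP/dP_0)\le\eta$, and let $\varepsilon,\delta\in(0,1]$. There is a list of at most $(2T/(\varepsilon\delta))^{C/\delta}$ densities, each with $\int\phi(\ell)\le(1+\delta)\eta$, on which $\max Z\ge V(\eta)-\varepsilon$ for every $P_0$ and every monotone $h:I^T\to[0,1]$.

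*Proof.* As in Theorem 2, we may take both $h$ and the feasible density $\ell=1+f$ to be nonincreasing. Let $s^*=\int f^+\le1$. For $0<z<s^*$, let $g_+(z)=f(u)$ where $\int_0^uf=z$ and $f(u)>0$. Likewise, let $g_-(z)=-f(u)$ where $-\int_u^1f=z$ and $f(u)<0$.

These two nonincreasing profiles determine $\ell$. The positive part of $f$ is laid out from the left end by $du=dz/g_+(z)$, the negative part is laid out in the same way from the right end, and $f=0$ in between. Raising the profiles, subject to $g_-\le1$, shortens both parts and raises $\Phi$. Moreover,

$$\int\phi(\ell)=\sum_\pm\int_0^{s^*}e_\pm(g_\pm(z))\,dz,\qquad e_\pm(y)=\phi(1\pm y)/y,$$

and the functions $e_\pm$ are continuous and nondecreasing.

Let $\tau=\varepsilon/(4T)$. If $s^*<2\tau$, use the density 1 and (4). Otherwise choose $z_0\in[\tau,2\tau)$ so that $s=s^*-z_0$ is a multiple of $\tau$. Set $f=0$ on the two outer intervals corresponding to $z<z_0$. By (4), this loses at most $\varepsilon$.

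Slide the remaining parts of $f$ to the ends of $(0,1)$, which raises $\Phi$. The functions $c_\pm(z)=e_\pm(g_\pm(z_0+z))$ are nonincreasing on $(0,s)$ and at most $\eta/\tau$.

Put $\beta=\delta/9$. Replace $c_\pm$ by $\eta/\tau$ for $z<\beta\tau$. Elsewhere, replace it by its value at the nearest point $\beta\tau(1+\beta)^i\le z$. Then round these values up to the set $\{\beta\eta(1+\beta)^i:i\ge0\}$. The resulting nonincreasing staircases $\bar c_\pm\ge c_\pm$ satisfy

$$\sum_\pm\int_0^s\bar c_\pm\le2\beta\eta+2\beta(1+\beta)\eta+(1+\beta)^2\eta\le(1+\delta)\eta.$$

Raise each profile at $z$ to the largest $y$ with $e_\pm(y)\le\bar c_\pm(z)$, keeping $y\le1$ for the negative part. For the positive part, this $y$ is finite because $\phi$ is superlinear. The new density has divergence at most $(1+\delta)\eta$, has no smaller expected cost, and depends only on $s$ and the two staircases.

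There are at most $1/\tau$ values of $s$. Each staircase is a monotone lattice path with at most $C\beta^{-1}\log(1/(\beta\tau))$ steps. This gives the stated count. □

## 5 EXAMPLES

**Inventory.** The $T$-period version of the retailer's profit in Lam and Ghosh (2013), with order quantity $q$, unit profit $p$ and carrying cost $c$, is

$$p\min\{d_1+\cdots+d_T,\,q\}-c\sum_{i=1}^T(q-d_1-\cdots-d_i)^+.$$

For nonnegative demands it is nondecreasing and lies in $[-Tcq,pq]$. After rescaling, Theorem 1 approximates both ends of the robust interval in the sense of (2), for any benchmark. The same list serves every order quantity. If holding and backlog costs are both charged, the total cost is no longer monotone. It is convex in the demands, so Theorem 1 still applies when demands are bounded.

**Queues.** In a first-come first-served multi-server queue, the recursion of Kiefer and Wolfowitz (1955) shows that each waiting time is nondecreasing in the service times and nonincreasing in the interarrival times. Proposition 2 therefore applies to the probability that the $T$-th customer waits longer than a given threshold, with both input distributions uncertain. For any fixed positive slack, the global worst case is approximated with a number of runs polynomial in $T$ and $1/\varepsilon$. No stability or moment assumption is needed.
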